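# Optimal Tail Inequalities for ψ-Weakly Dependent Sequences with Polynomial Decay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study partial sums of a centered stationary ψ-weakly dependent sequence, where ψ is any of six standard functions, the dependence coefficients are $O(r^{-a})$, and the variables are bounded or have a weak moment of order $p>2$. These data determine an explicit exponent $s$. If $s>2$ and the long-run variance $\sigma^2$ is positive, the maximal absolute partial sum exceeds $x$ with probability at most $2\exp\{-x^2/(2n\sigma^2)\}+Cnx^{-s}$, for all $n$ and $x>0$. The inequality comes from a two-sided estimate in which the Gaussian tail appears with relative error tending to zero. For each ψ, an example shows that the polynomial term has the optimal order and that the condition $s>2$ cannot be dropped. The example also disproves an exponential inequality of Hwang and Shin (2014), which our bound replaces under weaker hypotheses.

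**Keywords:** Weak dependence, Fuk–Nagaev inequality, maximal inequality, moderate deviations, lower bound.

## 1. Introduction

This paper determines how large the tails of $S_n=X_1+\cdots+X_n$ can be when $\{X_t\}$ is ψ-weakly dependent in the sense of Doukhan and Louhichi (1999) with polynomially decaying coefficients. This notion only restricts covariances between Lipschitz functions of the past and of the future. It therefore covers mixing sequences, associated sequences and non-causal functions of dependent inputs.

For bounded, centered, stationary sequences with coefficients $\theta_r=o(r^{-2})$, Theorem 1 of Hwang and Shin (2014) asserts that, for every $t>0$ and all large $n$,
$$P(|S_n|\ge nt)\le C_0\log n\,\exp\{-n^{1/4}t/(2\log n)\}. \tag{1.1}$$
We show that (1.1) is false, because under these hypotheses the left side can decay polynomially. The problem is thus to find the best inequality that is true.

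The Bernstein-type inequalities of Kallabis and Neumann (2006), Doukhan and Neumann (2007) and Merlevède *et al.* (2011) need exponential or stretched exponential decay. For polynomial decay, the model is the Fuk–Nagaev inequality for independent variables, which has a Gaussian term and a polynomial term (Nagaev, 1979). Rio (2017, Theorem 6.2) proved a version for strong mixing, and Dedecker and Prieur (2004) one for τ-dependence. Dedecker *et al.* (2018) gave upper and lower bounds for bounded functions of Markov chains. For bounded sequences with conditions on conditional expectations, Dedecker *et al.* (2023) obtained the Gaussian exponent $x^2/(16n\sigma^2)$ and polynomial terms down to $nx^{-4}$. For functions of independent innovations, see Liu *et al.* (2013) and the sharp moderate deviation results of Jirak (2026).

These results for polynomial decay use a coupling, control of conditional expectations, or a representation by independent innovations. A non-causal covariance condition does not directly supply any of them. Under such conditions, the bounds we know of for polynomial decay come from moment inequalities. Doukhan and Louhichi (1999) and Doukhan and Neumann (2007) treat integer orders, and Doukhan and Wintenberger (2007) treat orders slightly above two.

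We prove a maximal Fuk–Nagaev inequality from the covariance condition and a moment condition alone. It applies to the six functions ψ listed by Hwang and Shin (2014), whenever the exponent $s$ of (3.1) exceeds two and $\sigma>0$. Its Gaussian exponent is exact, and its remainder is attained up to a constant factor. It also gives the exact zone of normal approximation and the exact range of moment bounds of order $n^{q/2}$ for these classes.

Section 2 fixes the definitions, Section 3 states the results, and Section 4 contains the proofs.

## 2. ψ-Weak Dependence

For $g:\mathbb R^u\to\mathbb R$, let $\mathrm{Lip}(g)$ be its Lipschitz constant for the $l_1$-norm. Let $\mathcal L_u$ be the set of such $g$ with $\|g\|_\infty\le1$ and $\mathrm{Lip}(g)<\infty$.

**Definition 1.** *(Doukhan and Louhichi, 1999) A sequence $\{X_t\}_{t\in\mathbb Z}$ is ψ-weakly dependent with coefficients $\theta_r\downarrow0$ if*
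$$|\mathrm{Cov}(g(X_{i_1},\dots,X_{i_u}),h(X_{k_1},\dots,X_{k_v}))|\le\psi(g,h,u,v)\,\theta_r$$
*whenever $g\in\mathcal L_u$, $h\in\mathcal L_v$, $r\ge1$ and $i_1<\dots<i_u<i_u+r\le k_1<\dots<k_v$.*

Throughout, ψ is one of
$$\begin{aligned}
\psi_0&=4\|g\|_\infty\|h\|_\infty, & \eta&=u\,\mathrm{Lip}(g)+v\,\mathrm{Lip}(h),\\
\psi_1&=\min(u,v)\,\mathrm{Lip}(g)\mathrm{Lip}(h), & \kappa&=uv\,\mathrm{Lip}(g)\mathrm{Lip}(h),\\
\psi_2&=4(u+v)\min\{\mathrm{Lip}(g),\mathrm{Lip}(h)\},\qquad & \lambda&=\eta+\kappa .
\end{aligned}$$

The definition is often written with repeated indices allowed. That is a stronger requirement, so our upper bounds apply to it as well. The examples in Theorem 3 satisfy the stronger requirement for every $\psi\ne\psi_1$.

## 3. Main Results

Let $\{X_t\}$ be strictly stationary with mean zero. For some $a>0$, $K>0$ and $p\in(2,\infty]$, we assume the following.

**(A1)** $\{X_t\}$ is ψ-weakly dependent with $\theta_r\le Kr^{-a}$.

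**(A2)** If $p<\infty$, then $P(|X_0|>y)\le y^{-p}$ for all $y>0$. If $p=\infty$, then $|X_0|\le1$.

A sequence with $\|X_0\|_p<\infty$ satisfies (A2) after rescaling, which changes only $K$. Attach to ψ the pair $(j,d)$ in the table below, and put
$$\alpha=a+d,\qquad \gamma=\frac{\alpha}{p-j},\qquad \beta=\alpha+j\gamma,\qquad s=\frac{1+\beta}{1+\gamma}. \tag{3.1}$$
Thus $\beta=p\gamma$ if $p<\infty$, and $\gamma=0$ if $p=\infty$.

| ψ | $(j,d)$ | $s$ for $p<\infty$ | $s$ for $p=\infty$ | $s>2$ means |
|---|---|---|---|---|
| $\psi_0$ | $(0,0)$ | $\frac{p(a+1)}{a+p}$ | $a+1$ | $a>1+\frac{2}{p-2}$ |
| $\psi_2,\eta,\lambda$ | $(1,0)$ | $\frac{p(a+1)-1}{a+p-1}$ | $a+1$ | $a>1+\frac1{p-2}$ |
| $\kappa$ | $(2,0)$ | $\frac{p(a+1)-2}{a+p-2}$ | $a+1$ | $a>1$ |
| $\psi_1$ | $(2,1)$ | $\frac{p(a+2)-2}{a+p-1}$ | $a+2$ | $a>0$ |

If $s>2$, the series $\sigma^2=\sum_{k\in\mathbb Z}\mathrm{Cov}(X_0,X_k)$ converges absolutely, by Lemma 1 below. Write $S_0=0$ and $M_n=\max_{0\le k\le n}|S_k|$, and let $\bar\Phi$ be the standard normal upper tail. Define
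$$R_n(x)=\begin{cases}nx^{-s},&0<x\le n^{1+\gamma},\\ (n/x)^p,&x>n^{1+\gamma},\end{cases}$$
where the second line is zero if $p=\infty$. For finite $p$, we have $R_n(x)=\min\{nx^{-s},(n/x)^p\}$.

**Theorem 1.** *Assume (A1), (A2), $s>2$ and $\sigma>0$. There are $\delta_0=\delta_0(\psi,a,p)>0$ and $C=C(\psi,a,p,K,\sigma)$ such that, for all $n\ge1$ and $x\ge0$, with $z=x/(\sigma\sqrt n)$,*
$$\big|P(S_n\ge x)-\bar\Phi(z)\big|+\Big|P\Big(\max_{0\le k\le n}S_k\ge x\Big)-2\bar\Phi(z)\Big|\le Cn^{-\delta_0}\bar\Phi(z)+\frac{Cn}{(x+\sqrt n)^{s}} .$$

**Theorem 2.** *Under the assumptions of Theorem 1, for all $n\ge1$ and $x>0$,*
$$P(M_n\ge x)\le2\exp\Big(-\frac{x^2}{2n\sigma^2}\Big)+CR_n(x). \tag{3.2}$$
*If instead $\sigma=0$, then $P(M_n\ge x)\le CR_n(x)$ for $x\ge\sqrt n$.*

**Theorem 3.** *For each of the six functions ψ and all $a>0$, $K>0$ and $p\in(2,\infty]$, there is a centered stationary sequence satisfying (A1) and (A2) with the following properties.*

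*(a) If $s>2$, then $\sigma>0$ and there is $c>0$ such that*
$$P(S_n\ge x)\ge cR_n(x)$$
*for all $n\ge1$ and $x\ge\sqrt n$, with the restriction $x\le n/2$ when $p=\infty$.*

*(b) If $s\le2$, then $\mathrm{Var}(S_n)/n\to\infty$.*

**Corollary 1.** *Assume (A1), (A2) and $s>2$.*

*(a) Let $\sigma>0$, $z_n\ge0$ and $u_n=z_n^2-(s-2)\log n-(s-1)\log\log n$. If $u_n\to-\infty$, then $P(S_n\ge z\sigma\sqrt n)/\bar\Phi(z)\to1$ uniformly for $0\le z\le z_n$. If $u_n\to\infty$ and $z_n^2=O(\log n)$, this ratio at $z=z_n$ tends to infinity for the sequence of Theorem 3.*

*(b) We have $EM_n^q=O(n^{q/2})$ for all real $0<q\le2\beta/(1+2\gamma)$. For every larger $q$, this fails for the sequence of Theorem 3.*

**Remark 1.** The norm condition of Hwang and Shin (2014), $\lim_{q\to\infty}\|X_0\|_q<\infty$, says that $X_0$ is bounded. The sequence of Theorem 3 with $\psi=\psi_0$, $p=\infty$ and $a=3$ therefore satisfies their hypotheses. It has $P(S_n\ge n/2)\ge cn^{-3}$ for $n\ge4$, which contradicts (1.1). The gap in their proof is that an exponential moment is treated as uniformly bounded because the exponent tends to zero in probability.

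Their hypotheses imply ours with $a=2$ and $p=\infty$. For $\sigma>0$, the correct conclusion is
$$P(M_n\ge x)\le2\exp\{-x^2/(2n\sigma^2)\}+Cnx^{-3},$$
with $x^{-4}$ in the case $\psi_1$. Theorem 3 with $a$ slightly above 2 shows that these powers cannot be improved under their hypotheses.

**Remark 2.** For $\psi_0$, the exponent $s$ is that of Rio (2017). For $j=1$, it is the one given by the inequality of Dedecker and Prieur (2004) in the smaller class of τ-dependent sequences. In those inequalities the first term has the form $(1+cx^2/(rn))^{-r/2}$, and the second grows with the free parameter $r$. There is no such trade-off in (3.2).

Doukhan and Wintenberger (2007) bound moments of order slightly above two when $a>2+1/(p-2)$ for κ, and when $a>4+2/(p-2)$ for η and λ. Corollary 1 gives such bounds, and the central limit theorem, when $a>1$ and $a>1+1/(p-2)$ respectively.

**Remark 3.** We have not optimized $\delta_0$ or $C$. For functions of independent innovations, Jirak (2026) obtains the optimal relative error under different hypotheses. For exponentially decaying coefficients and bounded variables, the Bernstein-type inequalities cited in Section 1 are stronger than (3.2) far in the tail.

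## 4. Proofs

We first obtain the polynomial term for $x\ge n^{1/2+\varepsilon}$ (Lemma 2). We then use it on a small number of long Bernstein blocks, to compare the sum with a Gaussian variable plus an independent rare jump (Lemma 4).

Lemma 2 combines three known devices. Halving with a gap goes back to Ibragimov and is used by Doukhan and Wintenberger (2007). Gaps that vary with the scale appear in Merlevède *et al.* (2011). Squared tail probabilities appear in Hoffmann-Jørgensen (1974). The example for Theorem 3 rests on rare long excursions, as do the examples of Dedecker *et al.* (2018).

We use two published results.

* *Rademacher–Menshov inequality* (see Serfling, 1970). If $E(S_k-S_i)^2\le A(k-i)$ for $0\le i<k\le n$, then $EM_n^2\le CAn\log^2(2n)$ with $C$ absolute.
* *Sakhanenko (1985).* Let $q>2$. Independent centered variables $\zeta_1,\dots,\zeta_m$ can be realized together with independent centered normal variables $N_i$ of the same variances so that $E\max_k|\sum_{i\le k}(\zeta_i-N_i)|^q\le C_q\sum_iE|\zeta_i|^q$. Here $C_q$ depends only on $q$.

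Until the proof of Theorem 3, we assume (A1), (A2) and $s>2$. By (3.1),
$$\alpha\ge\beta-2\gamma>1,\qquad s\le1+\alpha<2\alpha. \tag{4.1}$$
Put $T(n,x)=P(M_n\ge x)$, which is nondecreasing in $n$. For an interval $I$, let $M(I)$ be the largest absolute sum over an initial segment of $I$. It is a 1-Lipschitz function of $X_I=(X_t)_{t\in I}$. The constants $C$ and $c$ may change from line to line.

**Lemma 1.** *(a) Let $I$ precede $J$ at distance at least $r>0$, with $|I|,|J|\le N$. If $g$ and $h$ are bounded by 1 and have Lipschitz constants at most $1/y$, then*
$$|\mathrm{Cov}(g(X_I),h(X_J))|\le\Delta(N,r,y):=8Kr^{-a}N^{-d}\{(N/y)^j+(N/y)^2\}.$$

*(b) For $r\ge1$, $\sum_{k\ge r}|\mathrm{Cov}(X_0,X_k)|\le Cr^{1+2\gamma-\beta}$. Consequently, with $\nu=\min(\beta-2\gamma-1,1/2)$,*
$$|ES_n^2-n\sigma^2|\le Cn^{1-\nu},\qquad EM_n^2\le Cn\log^2(2n).$$

*(c) If $x>n^{1+\gamma}$, then $T(n,x)\le CR_n(x)\le Cnx^{-s}$.*

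**Proof:** Part (a) follows by inspecting the six functions.

For (b), first let $\psi\ne\psi_1$. Put $y=k^\gamma\ge1$ and $\bar X_t=(X_t\wedge y)\vee(-y)$. Part (a) with $N=1$ gives
$$|\mathrm{Cov}(\bar X_0,\bar X_k)|\le Cy^{2-j}k^{-a}=Ck^{2\gamma-\beta}.$$
Removing the truncation changes the covariance by at most $4yE|X_0-\bar X_0|+E(X_0-\bar X_0)^2$. This is zero if $p=\infty$, and at most $Cy^{2-p}=Ck^{2\gamma-\beta}$ otherwise. Now sum over $k$.

For $\psi_1$, apply Definition 1 to $X_0$ and $\sum_{k=r}^{r'}\pm X_k$, each truncated at level $y$ and divided by $y$. Let $y\to\infty$, choose the signs, and let $r'\to\infty$. This gives $\sum_{k\ge r}|\mathrm{Cov}(X_0,X_k)|\le Kr^{-a}$, and here $a=\beta-2\gamma-1$.

The two consequences follow from $|ES_n^2-n\sigma^2|\le2\sum_{r=1}^n\sum_{k\ge r}|\mathrm{Cov}(X_0,X_k)|$ and the Rademacher–Menshov inequality.

Part (c) is trivial if $p=\infty$. Otherwise let $y=x/(2n)$. Since $M_n\le x/2+\sum_{t=1}^n(|X_t|-y)_+$, Markov's inequality gives $T(n,x)\le y^{-1}E(|X_0|-y)_+\le y^{-p}$. □

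**Lemma 2.** *For every $\varepsilon>0$ there is $C$ such that $T(n,x)\le Cnx^{-s}$ whenever $x\ge n^{1/2+\varepsilon}$.*

**Proof:** *Step 1: a recursion.* For an integer $L\ge1$ and real numbers $0<r<L$ and $0<3y<t$, we claim that
$$T(2L,t)\le2T(L,t-3y)+T(\lfloor r\rfloor,y)+T(L,y)^2+\Delta(L,r,y). \tag{4.2}$$
Split $[1,2L]$ into consecutive intervals $I,I',J$ of lengths $L$, $\lfloor r\rfloor$ and $L-\lfloor r\rfloor$. Then $M_{2L}\le M(I)+M(I')+M(J)$. Suppose that $M_{2L}\ge t$, that $M(I')<y$, and that $M(I)$ and $M(J)$ are both below $t-3y$. Then $M(I)$ and $M(J)$ both exceed $2y$. With $\chi(w)=\min\{1,(w/y-1)_+\}$, Lemma 1(a) bounds the probability of this last event by
$$E[\chi(M(I))\chi(M(J))]\le T(L,y)^2+\Delta(L,r,y).$$
This proves (4.2).

*Step 2: a comparison function.* Fix $q\ge s$ with $\varepsilon q\ge s(1/2+\varepsilon)$, and let
$$H(n,x)=nx^{-s}+(n^{1+\varepsilon}/x^2)^q .$$
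For $x\ge n^{1/2+\varepsilon}$ we have $H(n,x)\le2nx^{-s}$, so it suffices to prove $T\le CH$. Note that
$$H(L,y)\le(L/n)(x/y)^{2q}H(n,x)\qquad(0<L\le n,\ 0<y\le x). \tag{4.3}$$
Fix $N$, and let $A=\sup\{T(n,x)/H(n,x):1\le n\le N,\ x>0\}$. This is finite by Lemma 1(c). We show that $A\le C+A/2$ with $C$ independent of $N$.

Since $\alpha>1$, we can choose $\tau>0$ such that
$$(2q+2)\tau<\varepsilon/2,\qquad 2\tau+a(2q+1)\tau<\alpha-1. \tag{4.4}$$
Put $c_1=(1-2^{-\tau})/6$. Two more constants, $c_2\in(0,1)$ and $B\ge16$, are chosen below, independently of $N$.

Let $n\le N$. If $x^2<Bn^{1+\varepsilon}$, then $T(n,x)\le1\le B^qH(n,x)$. If $x\ge4n^{1+\gamma}$, then $T(n,x)\le CH(n,x)$ by Lemma 1(c). In the remaining case, $L_0=\lfloor(x/4)^{1/(1+\gamma)}\rfloor$ satisfies $1\le L_0<n$. Set
$$L_i=2^iL_0,\qquad y_i=c_12^{-\tau i}x,\qquad r_i=c_22^{-(2q+1)\tau i}L_i,$$
and take $k$ with $L_{k-1}<n\le L_k$. Because $3\sum_iy_i\le x/2$, iterating (4.2) gives
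$$T(n,x)\le\frac{2n}{L_0}T(L_0,x/2)+\sum_{i=0}^{k-1}\frac n{L_i}\Big\{T(\lfloor r_i\rfloor,y_i)+T(L_i,y_i)^2+\Delta(L_i,r_i,y_i)\Big\}. \tag{4.5}$$

*Step 3: the terms of (4.5).* The first term is at most $Cnx^{-s}$ by Lemma 1(c).

By (4.3), the terms $T(\lfloor r_i\rfloor,y_i)$ contribute at most
$$AH(n,x)\sum_i\frac{r_i}{L_i}\Big(\frac x{y_i}\Big)^{2q}\le AH(n,x)\,c_2c_1^{-2q}\sum_{i\ge0}2^{-\tau i}.$$
Choose $c_2$ so that this is at most $AH(n,x)/4$.

Lemma 1(b) and $x^2\ge BL_i^{1+\varepsilon}$ give
$$T(L_i,y_i)\le CL_i^{1+\varepsilon/2}y_i^{-2}\le CB^{-1}2^{-\varepsilon i/2}(x/y_i)^2 .$$
Use this for one factor of $T(L_i,y_i)^2$, and use $T\le AH$ with (4.3) for the other. The squared terms then contribute at most
$$CB^{-1}AH(n,x)\sum_{i\ge0}2^{\{(2q+2)\tau-\varepsilon/2\}i}.$$
By (4.4), we can choose $B$ so that this is at most $AH(n,x)/4$.

Finally, $L_i/y_i\le c_1^{-1}2^{(1+\tau)i}L_0^{-\gamma}$, and hence
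$$(L_i/y_i)^j+(L_i/y_i)^2\le C2^{2(1+\tau)i}L_0^{-j\gamma}.$$
Since $a+d+j\gamma=\beta$, it follows that
$$\frac n{L_i}\Delta(L_i,r_i,y_i)\le CnL_0^{-1-\beta}\,2^{\{1-\alpha+2\tau+a(2q+1)\tau\}i}.$$
By (4.4), these terms sum to at most $CnL_0^{-1-\beta}\le Cnx^{-s}$. Thus $A\le C+A/2$, and letting $N\to\infty$ finishes the proof. □

Call two real random variables $Y$ and $Y'$ *$(y,e)$-close* if, for all real $t$,
$$P(Y\ge t)\le P(Y'\ge t-y)+e\quad\text{and}\quad P(Y'\ge t)\le P(Y\ge t-y)+e .$$
This is a property of the two laws. It holds if $P(|Y-Y'|>y)\le e$, and its parameters add along a chain of variables.

Closeness is also preserved by a random nondecreasing 1-Lipschitz map $F$ independent of $Y$ and $Y'$. Indeed, given $F$, the set $\{w:F(w)\ge t\}$ is empty, the whole line, or a half-line $[t',\infty)$. In the last case, $w\ge t'-y$ implies $F(w)\ge t-y$.

**Lemma 3.** *Let $I$ and $J$ be as in Lemma 1(a), and let $W$ be a 1-Lipschitz function of $X_J$. Let $F(w)=f(X_I,w)$, where $f$ is 1-Lipschitz in each of its two arguments and nondecreasing in $w$. Let $F^*$ be a copy of $F$ independent of $W$. For $0<y\le\rho$, the variables $F(W)$ and $F^*(W)$ are $(3y,e)$-close, where*
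$$e=P(|W|>\rho)+5(\rho/y)\Delta(N,r,y).$$

**Proof:** Fix $t$. Let $\phi(w)=\min\{1,(w-t+2y)_+/y\}$ and $\chi_k(w)=(1-|w/y-k|)_+$ for $k\in\mathbb Z$. Put
$$Q=\sum_{|k|\le\rho/y+1}\phi(F(ky))\,\chi_k(W).$$
The $\chi_k$ form a partition of unity, and $\chi_k(W)>0$ implies $|F(W)-F(ky)|<y$. Hence
$$1\{F(W)\ge t,\ |W|\le\rho\}\le Q\le1\{F(W)\ge t-3y\}.$$
The same inequalities hold with $F^*$ and the corresponding sum $Q^*$. Each sum has at most $5\rho/y$ terms, so Lemma 1(a) gives $|EQ-EQ^*|\le5(\rho/y)\Delta(N,r,y)$. □

Let $\mathbb B$ be a standard Brownian motion. From now on, $(Z,G,\omega)$ denotes either
$$\big(S_n,\ \sigma\sqrt n\,\mathbb B(1),\ 1\big)\qquad\text{or}\qquad\Big(\max_{0\le k\le n}S_k,\ \sigma\sqrt n\max_{[0,1]}\mathbb B,\ 2\Big).$$
By (4.1), we can fix $\delta>0$ such that
$$(4as+s+10)\delta<\alpha-s/2,\qquad 2s\delta<s/2-1,\qquad(4s+1)\delta<\nu. \tag{4.6}$$
Put $m=\lceil n^\delta\rceil$, $e_n=n(m\sqrt n)^{-s}$ and $D=\sqrt n\,m^{-1/4}$.

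**Lemma 4.** *For large $n$ there is a variable $V\ge0$, independent of $G$, with*
$$P(V>0)\le C/m,\qquad P(V\ge y)\le C(ny^{-s}+e_n)\quad(y>0), \tag{4.7}$$
*such that, for all real $t$,*
$$(1-C/m)P(G\ge t+CD)-Ce_n\le P(Z\ge t)\le P(G+V\ge t-CD)+Ce_n. \tag{4.8}$$

**Proof:** *Step 1: removing gaps.* Let $r=\lfloor nm^{-4s}\rfloor$ and $l=\lfloor n/m\rfloor-r$. For large $n$, we have $m\le r$ by (4.6). Split $[1,n]$ into consecutive intervals $I_1,I_1',\dots,I_m,I_m'$ with $|I_i|=l$ and $r\le|I_i'|\le2r$.

Let $b=\sqrt n\,m^{-1/3}$. With $\varepsilon=\delta/6$, we have $b\ge l^{1/2+\varepsilon}$ and $\sqrt n\,m^{-2}\ge(2r)^{1/2+\varepsilon}$. Lemma 2 therefore gives
$$T(l,y)\le Cly^{-s}\qquad(y\ge b) \tag{4.9}$$
and
$$P\Big(\sum_iM(I_i')\ge\sqrt n/m\Big)\le mT(2r,\sqrt n\,m^{-2})\le Cn^{1-s/2}m^{1-2s}\le Ce_n .$$
Let $W_i$ be the functional defining $Z$ (sum or maximum), evaluated on the concatenation of the blocks $I_i,\dots,I_m$. Put $W_{m+1}=0$. Since $|Z-W_1|\le\sum_iM(I_i')$, the variables $Z$ and $W_1$ are $(\sqrt n/m,Ce_n)$-close.

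*Step 2: making the blocks independent.* Let $U_i$ be the sum over $I_i$, and let $U_i^+$ be the largest sum over an initial segment of $I_i$, the empty one included. Then $W_i=F_i(W_{i+1})$, where $F_i(w)=U_i+w$ for the sum and $F_i(w)=\max(U_i^+,U_i+w)$ for the maximum.

Apply Lemma 3 with $N=n$, $y=\sqrt n\,m^{-2}$ and $\rho=\sqrt n\,m^3$. By (4.9) and (4.6),
$$P(|W_{i+1}|>\rho)\le mT(l,\sqrt n\,m^2)\le Ce_n/m,$$
$$(\rho/y)\Delta(n,r,y)\le Cn^{1-\alpha}m^{4as+9}\le Ce_n/m .$$
Let $F_1^*,\dots,F_m^*$ be built from independent copies of the blocks, independent of $\{X_t\}$. Put $W_{m+1}^*=0$ and $W_i^*=F_i^*(W_{i+1}^*)$. Then $W_i$ is $(3y,Ce_n/m)$-close to $F_i^*(W_{i+1})$, and $F_i^*$ preserves the closeness of $W_{i+1}$ and $W_{i+1}^*$. By backward induction, $W_1$ and $W_1^*$ are $(3\sqrt n/m,Ce_n)$-close.

*Step 3: separating large blocks.* Let $\pi=T(l,b)$ and $w_n=nb^{-s}=n^{1-s/2}m^{s/3}$. By (4.6), $w_n\le C/m$ and $w_n^2\le Ce_n$. Integrating (4.9), and using $s>2$, we get
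$$mE[M_l^k1\{M_l\ge b\}]\le Cw_nb^k\qquad(k=0,1,2). \tag{4.10}$$

Realize the $i$th independent block as follows, with all choices independent. Draw a good block from the conditional law given $M_l<b$, a bad block from the conditional law given $M_l\ge b$, and a Bernoulli variable $\xi_i$ with mean π. Use the bad block exactly when $\xi_i=1$.

Let $W'$ be the functional evaluated on the $m$ good blocks. Let $M_i''$ be the value of $M_l$ for the $i$th bad block, and put $V=2\sum_i\xi_iM_i''$, with $V=0$ if $\pi=0$. Exchanging the $i$th good block for the bad one changes every partial sum by at most $b+M_i''\le2M_i''$. Therefore
$$|W_1^*-W'|\le V,\qquad V\text{ is independent of }W'. \tag{4.11}$$
Moreover $P(V>0)\le m\pi\le Cw_n$. Distinguishing one bad block from two or more, we have
$$P(V\ge y)\le mT(l,\max(b,y/2))+(m\pi)^2 .$$
This proves (4.7).

*Step 4: the good blocks.* Let $U_i'$ be the sum of the $i$th good block, so that $|U_i'|<b$. Since $ES_l=0$, (4.10) gives
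$$m|EU_1'|\le Cb,\qquad m|E(U_1')^2-ES_l^2|\le Cn/m .$$
By Lemma 1(b) and (4.6),
$$|mES_l^2-n\sigma^2|\le C(nl^{-\nu}+mr)\le Cn/m.$$
So $\sigma_*^2=m\,\mathrm{Var}(U_1')$ satisfies $|\sigma_*-\sigma\sqrt n|\le|\sigma_*^2-n\sigma^2|^{1/2}\le C\sqrt{n/m}$.

By Sakhanenko's theorem with a sufficiently large fixed $q$, there is a coupling for which
$$P\Big(\max_{k\le m}\Big|\sum_{i\le k}(U_i'-EU_i')-\sigma_*\mathbb B(k/m)\Big|>D\Big)\le Cm(b/D)^q=Cm^{1-q/12}\le Ce_n .$$
Outside an event of probability at most $Cm\exp(-c\sqrt m)\le Ce_n$, we also have
$$|\sigma_*-\sigma\sqrt n|\max_{[0,1]}|\mathbb B|\le D,\qquad \sigma\sqrt n\max_{0\le k<m}\ \max_{0\le t\le1/m}|\mathbb B(k/m+t)-\mathbb B(k/m)|\le D .$$
For the sum, $W'=\sum_iU_i'$. For the maximum, $W'$ is within $b\le D$ of $\max_{0\le k\le m}\sum_{i\le k}U_i'$. In both cases, $W'$ and $G$ are $(CD,Ce_n)$-close. Taking $V$ independent of $G$, so are $W'+V$ and $G+V$.

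By (4.11),
$$P(V=0)P(W'\ge t)\le P(W_1^*\ge t)\le P(W'+V\ge t).$$
Together with Steps 1 and 2, this proves (4.8). □

**Proof of Theorem 1:** We bound $|P(Z\ge x)-\omega\bar\Phi(z)|$. For bounded $n$, both terms are $O((1+x)^{-s})$ by Lemma 1(c), so we may assume that $n$ is large. By the reflection principle, $P(G\ge t)=\min\{1,\omega\bar\Phi(t/(\sigma\sqrt n))\}$ for all real $t$.

If $x\ge m\sqrt n$, then $P(Z\ge x)\le Cnx^{-s}$ by Lemma 2. In this range $z\ge m/\sigma$, so for a large fixed $q$ we also have $\bar\Phi(z)\le Cz^{-s}m^{-q}\le Cnx^{-s}$.

Now let $x<m\sqrt n$, so that $e_n\le Cn(x+\sqrt n)^{-s}$. Fix Λ such that $\bar\Phi(\Lambda\sqrt{\log n}/3)\le e_n$ for large $n$. If $z>\Lambda\sqrt{\log n}$, then $x\ge\sqrt n$ and $\bar\Phi(z)\le e_n$. Lemma 4 gives
$$P(Z\ge x)\le P(G\ge x/3)+P(V\ge x/2)+Ce_n\le Cnx^{-s},$$
which settles this range.

It remains to treat $0\le z\le\Lambda\sqrt{\log n}$. The logarithmic derivative of $\bar\Phi$ is $O(1+|z|)$, so
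$$P(G\ge x\pm CD)=\omega\bar\Phi(z)\{1+O(m^{-1/5})\}.$$
By (4.8), we only need to bound $P_1=P(V>0,\ G+V\ge x-CD)$.

If $x\le\sqrt n$, then $P_1\le C/m\le C\bar\Phi(z)/m$. If $x>\sqrt n$, take $\tau=\min\{1/2,\delta/(2\Lambda^2)\}$. Since $\bar\Phi(z)\asymp e^{-z^2/2}/(1+z)$ for $z\ge0$,
$$\bar\Phi((1-\tau)z)\le Ce^{\tau z^2}\bar\Phi(z)\le C\sqrt m\,\bar\Phi(z).$$
By independence and (4.7),
$$P_1\le P(V>0)P(G\ge(1-\tau)x-CD)+P(V\ge\tau x)\le Cm^{-1/2}\bar\Phi(z)+Cnx^{-s}.$$
The theorem follows with $\delta_0=\delta/5$. □

**Proof of Theorem 2:** Lemma 1(c) covers $x>n^{1+\gamma}$, so let $x\le n^{1+\gamma}$. By enlarging $C$, we may assume that $n$ is large.

Let $\sigma>0$ and $z=x/(\sigma\sqrt n)$. If $z\le1$, then $2e^{-z^2/2}>1$ and (3.2) is trivial. If $z>1$, then $4\bar\Phi(z)\le4(2\pi)^{-1/2}e^{-z^2/2}<1.6\,e^{-z^2/2}$. Theorem 1, applied to $\{X_t\}$ and $\{-X_t\}$, gives
$$T(n,x)\le4(1+Cn^{-\delta_0})\bar\Phi(z)+Cnx^{-s}\le2e^{-z^2/2}+Cnx^{-s}.$$

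If $\sigma=0$, then $G=0$. For $\sqrt n\le x\le m\sqrt n$, Lemma 4 gives $P(Z\ge x)\le P(V\ge x/2)+Ce_n\le Cnx^{-s}$, and likewise for $\{-X_t\}$. Larger $x$ are covered by Lemma 2. □

**Proof of Theorem 3:** *Step 1: construction.* For the nonempty finite intervals $I\subset\mathbb Z$, take independent Bernoulli variables $\xi_I$ with means $\pi_I=\varepsilon_0|I|^{-2-\beta}$, where $0<\varepsilon_0\le1/4$ is small. Call $I$ active if $\xi_I=1$. Define
$$Y_t=\sup_{I\ni t}\xi_I|I|^\gamma,\qquad\mu=EY_0,\qquad X_t=Y_t-\mu .$$
We have $\beta>2\gamma$ for every value of $s$. Hence $\mu\le\varepsilon_0\sum_ll^{\gamma-1-\beta}\le1/4$ for small $\varepsilon_0$, and $\{X_t\}$ is stationary and centered.

If $p=\infty$, then $|X_t|\le1$. If $p<\infty$ and $y>1$, then
$$P(|X_0|>y)\le\varepsilon_0\sum_{l>y^{1/\gamma}}l^{-1-\beta}\le C\varepsilon_0y^{-p}.$$
So (A2) holds for small $\varepsilon_0$. For $k\ge1$ and $e\in\{0,1,2\}$, we also have
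$$\sum_{I\supset\{0,k\}}\pi_I|I|^{e\gamma}=\varepsilon_0\sum_{l>k}(l-k)l^{e\gamma-2-\beta}\asymp\varepsilon_0k^{e\gamma-\beta}, \tag{4.12}$$
with implied constants independent of $\varepsilon_0$. In particular, for fixed $\varepsilon_0$,
$$P(\text{some active interval contains }0\text{ and }k)\ge ck^{-\beta}. \tag{4.13}$$

*Step 2: weak dependence.* Let $g$ be evaluated at $u$ indices in $(-\infty,0]$, and $h$ at $v$ indices in $[r,\infty)$. Let $\tilde g$ and $\tilde h$ be their values after setting $\xi_I=0$ for all $I\supset\{0,r\}$. No other interval meets both half-lines. Thus $\tilde g$ is independent of $(h,\tilde h)$, and $\tilde h$ is independent of $(g,\tilde g)$. It follows that
$$\mathrm{Cov}(g,h)=\mathrm{Cov}(g-\tilde g,h)=\mathrm{Cov}(g,h-\tilde h)=\mathrm{Cov}(g-\tilde g,h-\tilde h). \tag{4.14}$$
The modification changes $X_t$ by at most $V_t=\sum_{I\supset\{0,r,t\}}\xi_I|I|^\gamma$. We now use (4.12) and (4.14) in three cases.

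If $j=0$, then $\beta=a$ and
$$|\mathrm{Cov}(g,h)|\le4\|g\|_\infty\|h\|_\infty P(g\ne\tilde g)\le C\varepsilon_0\psi_0r^{-a}.$$

If $j=1$, then $EV_t\le C\varepsilon_0r^{\gamma-\beta}=C\varepsilon_0r^{-a}$, and
$$|\mathrm{Cov}(g,h)|\le C\varepsilon_0\min\{u\,\mathrm{Lip}(g),v\,\mathrm{Lip}(h)\}\,r^{-a}.$$
The minimum is at most each of $\psi_2$, η and λ.

If $j=2$, then, summing over the indices $i$ of $g$ and $k$ of $h$,
$$|\mathrm{Cov}(g,h)|\le\mathrm{Lip}(g)\mathrm{Lip}(h)\sum_{i,k}\{\mathrm{Cov}(V_i,V_k)+2EV_i\,EV_k\}.$$
Here $\mathrm{Cov}(V_i,V_k)\le C\varepsilon_0(k-i)^{2\gamma-\beta}$ and $EV_i\,EV_k\le C\varepsilon_0\{(r-i)k\}^{\gamma-\beta}$. Since $(r-i)k\ge k-i$ and $\beta-2\gamma=\alpha$, each summand is at most $C\varepsilon_0(k-i)^{-\alpha}$. For κ, we have $\alpha=a$, and the sum is at most $C\varepsilon_0uv\,r^{-a}$. For $\psi_1$, we have $\alpha=a+1$ and the indices are distinct, so the sum is at most $C\varepsilon_0\min(u,v)r^{-a}$.

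Thus (A1) holds for small $\varepsilon_0$, which we now fix.

*Step 3: covariances.* Let $k\ge1$ and $W=\sup_{I\supset\{0,k\}}\xi_I|I|^\gamma$. Then $Y_0=W\vee A_0$ and $Y_k=W\vee A_k$, where $A_0$ and $A_k$ come from the intervals containing only one of the two points. The variables $W,A_0,A_k$ are independent.

The functions $f_t(w)=E(w\vee A_t)$, for $t\in\{0,k\}$, are nondecreasing. They satisfy $f_t(w)-f_t(0)\ge w-\mu\ge w/2$ for $w\ge1$. With an independent copy $W'$ of $W$,
$$\mathrm{Cov}(X_0,X_k)=\tfrac12E\big[\{f_0(W)-f_0(W')\}\{f_k(W)-f_k(W')\}\big]\ge\tfrac14P(W=0)\,EW^2\ge ck^{2\gamma-\beta}.$$
The last step uses (4.13) and $P(W=0)\ge1-\mu$.

If $s\le2$, then $\beta-2\gamma\le1$, so these covariances are not summable. This proves (b). If $s>2$, we obtain $\sigma>0$, and every sum of at most $n$ distinct $X_t$ has variance at most $n\sigma^2$.

*Step 4: the lower bound.* Let $s>2$ and $x\ge\sqrt n$. Put $L=\lceil\{(2+4\sigma)x\}^{1/(1+\gamma)}\rceil$, so that $L\asymp x^{1/(1+\gamma)}$.

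Suppose first that $L\le n/2$. Let $\mathcal A$ consist of the intervals with length in $[L,2L)$ and left endpoint in $[1,n-L+1]$. Then
$$cnx^{-s}\le\sum_{I\in\mathcal A}\pi_I\le\varepsilon_0nL^{-1-\beta}\le\varepsilon_0nx^{-s}\le1/4 .$$
For $I\in\mathcal A$, let $E_I$ be the event on which the following three conditions hold:

1. $I$ is active.
2. No other member of $\mathcal A$ is active.
3. $\sum_{t\in[1,n]\setminus I}X_t\ge-2\sigma\sqrt n$.

Conditions 2 and 3 do not involve $\xi_I$. Each fails with probability at most $1/4$, by the union bound and Chebyshev's inequality respectively. Hence $P(E_I)\ge\pi_I/2$.

On $E_I$, we have $X_t\ge L^\gamma/2$ throughout $I\cap[1,n]$, which has at least $L$ points. Thus $S_n\ge L^{1+\gamma}/2-2\sigma\sqrt n\ge x$. The events $E_I$ are disjoint, so $P(S_n\ge x)\ge cnx^{-s}\ge cR_n(x)$.

Suppose next that $L>n/2$. Then $x\ge cn^{1+\gamma}$, and so $R_n(x)\le nx^{-s}\le Cn^{-\beta}$. Take $k=\max\{n,\lceil(2x/n)^{1/\gamma}\rceil\}$ if $p<\infty$. Take $k=n$ if $p=\infty$, in which case $x\le n/2$ by assumption. If an active interval contains $0$ and $k$, then $S_n\ge nk^\gamma/2\ge x$.

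By (4.13), this has probability at least $c\min\{n^{-\beta},(n/x)^p\}$ if $p<\infty$, and at least $cn^{-\beta}$ if $p=\infty$. Both bounds are at least $cR_n(x)$. □

**Proof of Corollary 1:** (a) In Theorem 1, the polynomial term divided by $\bar\Phi(z)$ has order
$$n^{1-s/2}(1+z)^{1-s}e^{z^2/2}.$$
This tends to zero uniformly for bounded $z$, and it is increasing for $z$ beyond a fixed constant. At $z^2=(s-2)\log n+(s-1)\log\log n+u$, with $u$ fixed, it converges to $(s-2)^{(1-s)/2}e^{u/2}$. The two assertions now follow from Theorem 1 and Theorem 3(a).

(b) The number $q^*=2\beta/(1+2\gamma)$ satisfies $s<q^*<p$ and $(1+\gamma)q^*-\beta=q^*/2$. Hence
$$\int_{\sqrt n}^\infty x^{q^*-1}R_n(x)\,dx\le Cn^{(1+\gamma)q^*-\beta}=Cn^{q^*/2}.$$
Theorem 2 gives the moment bound for $q^*$, and Jensen's inequality gives it for smaller $q$. For the sequence of Theorem 3, the choice $x=n^{1+\gamma}/2$ gives $E|S_n|^q\ge cn^{(1+\gamma)q-\beta}$ for $n\ge4$. This exponent exceeds $q/2$ when $q>q^*$. □
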